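\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Coded Placement with Heterogeneous Cache Sizes: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the delivery load stated by Ibrahim, Zewail and Yener for three users with unequal caches and $N\geq4$ files. Their region-by-region constructions are replaced by memory sharing among nine fixed points, seven of which come from a single scheme. The same scheme gives their $K$-user small-memory result in a few lines. Our three-user load is a maximum of five affine terms and never exceeds their four-term formula as printed. That formula contains a misprint. With the misprint repaired, we show that the formula fails at some cache sizes for every $N\geq4$, and that our result implies it wherever it holds. This follows from a lower bound for the worst case over all demands, repeated ones included, which also shows that our three-user load is optimal outside the small-memory regime.
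\end{abstract}

\section{Introduction}
In coded caching \cite{MN}, the users' memories are filled before their requests are known, so that one transmission can later serve several of them. For unequal memories, references \cite{YG,STC} have divided the system into layers with equal cache sizes, and reference \cite{IZYopt} has determined the best three-user load under \textit{uncoded placement}, where the caches hold plain pieces of the files.

\textit{Coded placement} can do better, since a user with a large cache overhears data meant for the others and can use it to solve stored parity equations. Reference \cite{Cao} has used this idea, together with memory sharing among a few corner points, to solve the two-user problem. Ibrahim, Zewail and Yener \cite{IZY} have applied the idea to three users, and to $K$ users with small memories. Independently, reference \cite{Wan} has applied it to networks in which some users have no cache.

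The main result of \cite{IZY} is its three-user load. The argument given there has a separate construction for each of four regions. Files are cut into as many as ten subfiles whose sizes depend on the memories, and two of the regions have subcases. We know of no other proof.

In this work, we show that nine schemes with equal-size packets are enough. Seven are instances of the scheme of \cite{MN} with cacheless users added as in \cite{Cao,Wan}. The other two, with one and two transmissions, are special cases of a construction in \cite{IZY}. Thus, we claim no new code. The simplification is in how the codes are combined: the memory-sharing weights are multiples of cache increments or of \emph{differences between the terms of the load formula}. Their nonnegativity then follows from which term is largest, and the regions never have to be computed.

The weights also reveal that a term is missing from \cite{IZY}. The formula printed there is true, and we prove it. However, it has a sign misprint that weakens it, and the intended formula is false at some cache sizes. We supply the missing term and prove by a converse that it is needed. The converse plays no part in the achievability proof.

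\textit{Notation:} We write $[K]=\{1,\dots,K\}$, use boldface for vectors, and use $\oplus$ for addition in characteristic two. Equation numbers attributed to \cite{IZY} are those of its arXiv version.

\section{System Model}\label{sec_model}
The model is that of \cite{MN,IZY}. A server holds independent uniform files $W_1,\dots,W_N$, each consisting of $F$ symbols of $\mathbb F_{2^r}$. In the placement phase, user $k\in[K]$ stores a function $Z_k$ of the files, of length at most $M_kF$. We put $m_k=M_k/N$ and assume $0\leq m_1\leq\dots\leq m_K\leq1$. In the delivery phase, the demand vector $\bm d\in[N]^K$ is announced and the server broadcasts a function $X_{\bm d}$ of the files. User $k$ must recover $W_{d_k}$ from $(Z_k,X_{\bm d})$.

A load $R$ is \textit{achievable} if, for every $\epsilon>0$ and all large $F$, there is a scheme in which, for every $\bm d\in[N]^K$, the broadcast has at most $(R+\epsilon)F$ symbols and each user errs with probability at most $\epsilon$. As in \cite{IZY}, demands may repeat. All schemes below have zero error.

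The achievable pairs $(\bm m;R)$ are closed under convex combinations, by \textit{memory sharing} \cite{MN}: cut every file into segments proportional to the weights, and run one scheme on each segment. Rounding the segment lengths down leaves $O(1)$ symbols per file, which are sent uncoded when requested.

We use the following maximum distance separable (MDS) parity checks. Packets are viewed as vectors over an extension of $\mathbb F_{2^r}$ that contains distinct elements $\alpha_1,\dots,\alpha_N$.
\begin{definition}
For equal-size packets $p_1,\dots,p_N$ and $0\leq j<N$, let
\begin{equation}
\sigma_j(p_1,\dots,p_N)=\Big(\sum_{n=1}^N\alpha_n^{\,i}\,p_n\Big)_{0\leq i<N-j}.
\end{equation}
\end{definition}
These $N-j$ checks and any $j$ of the packets determine all $N$ packets, because the unknown ones satisfy a square Vandermonde system.

\section{Results}\label{sec_results}
For $K=3$, define
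\begin{align}
L_1&=3-3m_1-2m_2-m_3\nonumber\\
&\quad-\frac{3(m_2-m_1)}{N-1}-\frac{2(m_3-m_2)}{N-2},\\
L_2&=\frac53-\frac{3m_1+2m_2+m_3}{3}-\frac{m_3-m_2}{3(N-1)},\\
L_3&=2-2m_1-m_2-\frac{m_2-m_1}{N-1},\\
L_4&=1-m_1,\\
L_5&=\frac{N-1}{N}L_3+\frac1N-\frac{m_3-m_2}{N-1}.\label{eq_L5}
\end{align}

\begin{theorem}\label{thm_three}
For $K=3$, $N\geq4$ and $m_1\leq m_2\leq m_3$, the load
\begin{equation}
R_{\mathrm c}=\max\{L_1,L_2,L_3,L_4,L_5\}
\end{equation}
is achievable.
\end{theorem}
\begin{proof}
See Section \ref{sec_three}.
\end{proof}

Theorem 1 of \cite{IZY} states that, under the same assumptions,
\begin{equation}
R_\Lambda=\max\{L_1,\Lambda,L_3,L_4\}
\end{equation}
is achievable. That paper offers three candidates for $\Lambda$. The theorem, in its equation (4), has
\begin{equation}
\Lambda_{\mathrm a}=\frac53-\frac{3m_1-2m_2-m_3}{3}-\frac{m_2-m_1}{3(N-1)}.
\end{equation}
The description of Region II in its proof has
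\begin{equation}
\Lambda_{\mathrm b}=\frac53-\frac{3m_1+2m_2+m_3}{3}-\frac{m_2-m_1}{3(N-1)}.
\end{equation}
Finally, the lengths of the signals sent in that region add up to $L_2$. We treat all three, starting with the theorem as printed.

\begin{corollary}[{\cite[Theorem 1]{IZY}}]\label{cor_printed}
For $K=3$, $N\geq4$ and $m_1\leq m_2\leq m_3$, the load $R_{\Lambda_{\mathrm a}}$ is achievable.
\end{corollary}
\begin{proof}
The ordering of the $m_k$ gives $L_2\leq5/3\leq\Lambda_{\mathrm a}$, and (\ref{eq_L5}) gives $L_5\leq\max\{L_3,1\}$. Hence $R_{\mathrm c}\leq R_{\Lambda_{\mathrm a}}$.
\end{proof}

The second result of \cite{IZY}, stated there for $N\geq K+1$, comes from the same ingredients.

\begin{theorem}[{cf.\ \cite[Theorem 2]{IZY}}]\label{thm_small}
Let $N\geq K$ and $m_1\leq\dots\leq m_K$. For $2\leq i\leq K$, put
\begin{equation}
g_i=\frac{(i-1)(K-i+1)(m_i-m_{i-1})}{N-i+1}.
\end{equation}
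If $\sum_{i=1}^Km_i+\sum_{i=2}^Kg_i\leq1$, then the load
\begin{equation}\label{eq_small}
K-\sum_{i=1}^K(K-i+1)m_i-\sum_{i=2}^K\frac{K-i+2}{2}\,g_i
\end{equation}
is achievable.
\end{theorem}
\begin{proof}
See Section \ref{sec_small}.
\end{proof}

For $K=3$, the hypothesis of Theorem \ref{thm_small} is $L_1\geq L_3$, which we call the \textit{small-memory regime}. The next theorem shows that Theorem \ref{thm_three} cannot be improved outside it.

\begin{theorem}\label{thm_conv}
For $K=3$, $N\geq4$ and $m_1\leq m_2\leq m_3$, every achievable load satisfies $R\geq\max\{L_2,L_3,L_4,L_5\}$. In particular, $R_{\mathrm c}$ is optimal whenever $L_1\leq L_3$.
\end{theorem}
\begin{proof}
See Section \ref{sec_conv}. The bounds $L_3$ and $L_4$ are already in \cite[Theorem 1]{Cao}, and we rederive them along the way.
\end{proof}

This settles the other two readings of \cite[Theorem 1]{IZY}.

\begin{corollary}\label{cor_readings}
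Let $K=3$, $N\geq4$ and $\Lambda\in\{\Lambda_{\mathrm b},L_2\}$.
\begin{enumerate}
\item At every ordered $\bm m$ where $R_\Lambda$ is achievable, $R_{\mathrm c}\leq R_\Lambda$. Thus, Theorem \ref{thm_three} implies the claim wherever it is true.
\item $R_\Lambda$ is not achievable at $\bm m^*=\big(\frac{N-3}{3(N-2)},\frac23,\frac23\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By definition $R_\Lambda\geq L_1$. If $R_\Lambda$ is achievable, it is also at least $L_2,\dots,L_5$ by Theorem \ref{thm_conv}, which proves the first part. At $\bm m^*$, we have $L_1=0$ and $\Lambda_{\mathrm b}\leq L_2=L_3=L_4=1-m_1$. Hence $R_\Lambda=1-m_1$, whereas $L_5=1-m_1+m_1/N$ is larger.
\end{proof}

The point $\bm m^*$ belongs to Region II of \cite{IZY}, where equation (10) of that paper assigns a subfile the negative size $(m_1-1/3)F$.

\begin{remark}
The correction preserves the advantage of coded placement. By \cite[Theorem 4]{IZYopt}, the optimal three-user load under uncoded placement is
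\begin{align}
R_{\mathrm u}=\max\Big\{&3-3m_1-2m_2-m_3,\ 2-2m_1-m_2,\nonumber\\
&\frac53-\frac{3m_1+2m_2+m_3}{3},\ 1-m_1\Big\}.
\end{align}
Expanding (\ref{eq_L5}) gives
\begin{equation}\label{eq_L5mix}
NL_5=(N-3)(2-2m_1-m_2)+3L_2.
\end{equation}
Comparing term by term, $R_{\mathrm c}\leq R_{\mathrm u}$. The inequality is strict if $m_1<m_2<m_3$ and $R_{\mathrm u}>1-m_1$.
\end{remark}

\section{Proof of Theorem \ref{thm_three}}\label{sec_three}
We describe one family of schemes and two further schemes, and then give the weights with which they are mixed.

\subsection{The Schemes $\mathsf S(j,t)$}
\begin{lemma}\label{lem_family}
Let $0\leq j<K\leq N$ and $0\leq t\leq K-j$ be integers. If users $1,\dots,j$ have no cache and every other user has $M_k=(N-j)t/(K-j)$, then the load $j+(K-j-t)/(t+1)$ is achievable.
\end{lemma}
The following scheme, which we call $\mathsf S(j,t)$, proves the lemma.

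\subsubsection{Placement Phase}
Cut each $W_n$ into equal packets $W_{n,\mathcal S}$, indexed by the $t$-subsets $\mathcal S$ of $\{j+1,\dots,K\}$. User $k$ stores $\sigma_j(W_{1,\mathcal S},\dots,W_{N,\mathcal S})$ for each $\mathcal S$ containing $k$.

\subsubsection{Delivery Phase}
Send $j$ distinct whole files that include $W_{d_1},\dots,W_{d_j}$. Then send $\bigoplus_{k\in\mathcal T}W_{d_k,\mathcal T\setminus\{k\}}$ for each $(t+1)$-subset $\mathcal T$ of $\{j+1,\dots,K\}$.

\subsubsection{Achievability}
The whole files serve the first $j$ users. They also let each user $k>j$ solve its checks and learn $W_{n,\mathcal S}$ for all $n$ and all $\mathcal S\ni k$. For $\mathcal S\not\ni k$, the user then obtains $W_{d_k,\mathcal S}$ from the sum indexed by $\mathcal S\cup\{k\}$. A fraction $t/(K-j)$ of the sets $\mathcal S$ contain $k$, which gives the memory. The load is $j+\binom{K-j}{t+1}/\binom{K-j}{t}$, as claimed.

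\subsection{Two Further Schemes for Three Users}
\subsubsection{Scheme $D$}
Cut $W_n$ into thirds $a_n,b_n,c_n$. User 1 stores every $a_n$, and users 2 and 3 store every $b_n$ and $c_n$. Send $a_{d_2}\oplus b_{d_1}$ and $a_{d_3}\oplus c_{d_1}$. Each user cancels what it has stored and obtains what it lacks. The memories are $(N/3,2N/3,2N/3)$ and the load is $2/3$.

\subsubsection{Scheme $E$}
Cut $W_n$ into halves $a_n,b_n$. User 1 stores every $a_n$, and user 2 stores every $b_n$. User 3 stores every $a_n$ and $\sigma_1(b_1,\dots,b_N)$. Send $a_{d_2}\oplus b_{d_1}$. This serves users 1 and 2. User 3 also learns $b_{d_1}$, and hence every $b_n$. The memories are $(N/2,N/2,N-1/2)$ and the load is $1/2$.

\subsection{Memory Sharing}
Let $\theta=\frac{N-1}{N}$ and $\kappa=\frac{N-1}{N-2}$. We describe the caches by the nonnegative coordinates
\begin{equation}
x=m_1,\quad y=\frac{M_2-M_1}{N-1},\quad z=\frac{M_3-M_2}{N-1}.
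\end{equation}
Table \ref{tab_points} lists our nine achievable points in these coordinates.

\begin{table}[t]
\centering
\caption{The nine achievable points for $K=3$.}\label{tab_points}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Point & Scheme & $(x,y,z;\text{load})$\\ \hline
$A_t$, $0\leq t\leq3$ & $\mathsf S(0,t)$ & $(\frac t3,0,0;\frac{3-t}{t+1})$\\
$B_1$ & $\mathsf S(1,1)$ & $(0,\frac12,0;\frac32)$\\
$B_2$ & $\mathsf S(1,2)$ & $(0,1,0;1)$\\
$C$ & $\mathsf S(2,1)$ & $(0,0,\frac1\kappa;2)$\\
$D$ & $D$ & $(\frac13,\frac1{3\theta},0;\frac23)$\\
$E$ & $E$ & $(\frac12,0,\frac12;\frac12)$
\end{tabular}
\end{table}

The five terms become
\begin{gather*}
L_1=3-6x-3y-\kappa z,\qquad L_2=\tfrac53-2x-\theta y-\tfrac z3,\\
L_3=2-3x-y,\qquad L_4=1-x,\qquad L_5=\theta L_3+\tfrac{1-z}{N}.
\end{gather*}
With $w=3x-z-1$, subtraction gives
\begin{equation}\label{eq_diff}
\begin{aligned}
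L_1-L_3&=1-3x-2y-\kappa z,\\
L_2-L_4&=\tfrac23-x-\theta y-\tfrac z3,\\
L_5-L_4&=x-z-\theta(w+y),\\
L_2-L_5&=\big(\tfrac13-\tfrac1N\big)w,\\
L_5-L_3&=\tfrac1N(w+y).
\end{aligned}
\end{equation}
Since $N\geq4$, the sign of $w$ is that of $L_2-L_5$.

We first discard memory that does not affect $R_{\mathrm c}$. If $L_4$ is the only largest term, shrink $(y,z)$ toward $(0,0)$ until another term reaches $L_4$ or $y=z=0$. If $L_3$ is now a largest term, decrease $z$ until one of $L_1,L_2,L_5$ reaches $L_3$ or $z=0$. Neither step enlarges a cache. Neither changes $R_{\mathrm c}$, because $L_4$ depends only on $x$ and $L_3$ does not depend on $z$.

It therefore suffices to achieve $P=(x,y,z;R_{\mathrm c})$ in the following five cases.
\begin{itemize}
\item If $R_{\mathrm c}=L_1$, then
\[P=(L_1-L_3)A_0+3xA_1+2yB_1+\kappa zC.\]
\item If $R_{\mathrm c}=L_2$, then
\[P=3(L_2-L_4)A_1+wA_2+3\theta yD+2zE.\]
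\item If $R_{\mathrm c}=L_3$ and $z=0$, then
\[P=3xA_1-2(w+y)B_1+(L_3-L_1)B_2.\]
\item If $R_{\mathrm c}=L_4$ and $y=z=0$, then
\[P=3(1-x)A_2+3(L_4-L_2)A_3.\]
\item If $R_{\mathrm c}=L_5$, then
\[P=3(L_5-L_4)A_1-wB_2+3\theta(w+y)D+2zE.\]
\end{itemize}
Substituting (\ref{eq_diff}) and Table \ref{tab_points} verifies each identity and shows that its weights sum to one. For instance, in the last case put $u=w+y$. The weights are $3(x-z-\theta u)$, $-w$, $3\theta u$ and $2z$, with sum $3x-z-w=1$. The combination is $(x,u-w,z;1-z-\theta u)=(x,y,z;L_5)$.

By (\ref{eq_diff}), every weight is a positive multiple of one of $x$, $y$, $z$, $1-x$, or of $R_{\mathrm c}-L_i$ for some $i$. All weights are thus nonnegative, and memory sharing achieves $P$. \hfill$\square$

\section{Proof of Theorem \ref{thm_small}}\label{sec_small}
Put $m_0=0$ and $g_1=0$. For $i\in[K]$, run $\mathsf S(i-1,1)$ on a fraction
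\begin{align}
\lambda_i&=\frac{(K-i+1)(M_i-M_{i-1})}{N-i+1}\nonumber\\
&=(K-i+1)(m_i-m_{i-1})+g_i
\end{align}
of every file. We have $\lambda_i\geq0$, and $\sum_i\lambda_i=\sum_im_i+\sum_ig_i\leq1$ by hypothesis. The rest of each file is left uncached and is delivered with load $K$.

By Lemma \ref{lem_family}, segment $i$ takes memory $M_i-M_{i-1}$ from each user $k\geq i$ and none from the others. User $k$ therefore spends exactly $M_k$. The scheme $\mathsf S(i-1,1)$ has load $i-1+(K-i)/2=K-(K-i+2)/2$, so the total load is
\begin{equation}
K-\sum_{i=1}^K\frac{K-i+2}{2}\,\lambda_i.
\end{equation}
This equals (\ref{eq_small}), since summation by parts gives $\sum_i\binom{K-i+2}{2}(m_i-m_{i-1})=\sum_i(K-i+1)m_i$. \hfill$\square$

\section{Proof of Theorem \ref{thm_conv}}\label{sec_conv}
We condition on one file, as in the two-user converse of \cite{Cao}, and let two users request that file. Repeated demands have been used to bound the load for equal caches in \cite{Tian,YMA}.

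Normalize entropy so that $H(W_n)=1$. Fano's inequality gives $H(W_{d_k}|Z_k,X_{\bm d})=o(1)$ as $\epsilon\to0$ and $F\to\infty$. The number of times we use it depends only on $N$, so we suppress $o(1)$ terms.

\subsection{Three Estimates}
Since the files are independent, $\sum_nI(Z_k;W_n)\leq H(Z_k)\leq Nm_k$. Hence, for some $\eta_k\geq0$,
\begin{equation}
\frac1N\sum_{n=1}^NI(Z_k;W_n)=m_k-(N-1)\eta_k.
\end{equation}
For a given $n$, let $Y_k$ be the collection of the $N-1$ broadcasts in which user $k$ requests a file other than $W_n$ while both other users request $W_n$. For variables that may depend on $n$ in this way, write
\begin{equation}
h(\,\cdot\,)=\frac1{N(N-1)}\sum_{n=1}^NH(\,\cdot\,|W_n).
\end{equation}
Like entropy, $h$ is monotone and submodular and obeys the chain rule. For $i\neq k$, we have
\begin{align}
h(Z_k)&\leq m_k+\eta_k,\label{eq_h1}\\
h(Z_k,Y_k)&\geq1,\label{eq_h2}\\
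h(Y_k|Z_i)&\leq e_i\triangleq R-1+m_i-(N-1)\eta_i.\label{eq_h3}
\end{align}
Here, (\ref{eq_h1}) follows from $H(Z_k|W_n)\leq Nm_k-I(Z_k;W_n)$. Inequality (\ref{eq_h2}) holds because $(Z_k,Y_k)$ determines the $N-1$ files other than $W_n$. For (\ref{eq_h3}), each broadcast $X$ in $Y_k$ delivers $W_n$ to user $i$, so that
\begin{align*}
H(X|Z_i,W_n)&=H(X,W_n|Z_i)-H(W_n|Z_i)\\
&\leq R-1+I(Z_i;W_n).
\end{align*}
Summing over $X$ and $n$ gives (\ref{eq_h3}). In particular, $e_1\geq0$, and so $R\geq L_4$.

\subsection{Two Users}
For $i\neq k$, we have $1\leq h(Z_k,Y_k)\leq h(Z_k)+h(Z_i)+e_i$. By (\ref{eq_h1}), this gives
\begin{equation}\label{eq_two}
R+2m_i+m_k-2\geq(N-2)\eta_i-\eta_k.
\end{equation}
Add $N-2$ times the instance $(i,k)=(1,2)$ to the instance $(2,1)$, and divide by $N-1$. The result is $R-L_3\geq(N-3)\eta_1\geq0$.

\subsection{Three Users}
For $\{j,k\}=\{2,3\}$, inequality (\ref{eq_h2}), submodularity and (\ref{eq_h3}) give, in this order,
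\begin{align*}
2&\leq h(Z_j,Y_j,Y_k)+h(Y_k)+h(Z_k)\\
&\leq h(Y_j,Y_k)+h(Z_j,Y_k)+h(Z_k)\\
&\leq\big(h(Z_1)+2e_1\big)+\big(h(Z_j)+e_j\big)+h(Z_k).
\end{align*}
Applying (\ref{eq_h1}) and dropping the term $(2N-3)\eta_1\geq0$, we get
\begin{equation}
3R+3m_1+2m_j+m_k-5\geq(N-2)\eta_j-\eta_k.
\end{equation}
Add $N-2$ times the instance $(j,k)=(2,3)$ to the instance $(3,2)$, and divide by $N-1$. The result is
\begin{equation}\label{eq_L2}
3(R-L_2)\geq(N-3)\eta_2,
\end{equation}
so $R\geq L_2$. Finally, (\ref{eq_two}) implies $R-(2-2m_1-m_2)\geq-\eta_2$. Adding $N-3$ times this to (\ref{eq_L2}) cancels $\eta_2$, and (\ref{eq_L5mix}) then gives $R\geq L_5$. \hfill$\square$

\section{Numerical Results}
Table \ref{tab_num} shows, for $N=4$, one cache vector at which each of the five terms is largest. In the last four rows, $R_{\mathrm c}$ is optimal by Theorem \ref{thm_conv}.

\begin{table}[t]
\centering
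\caption{Loads with coded and uncoded placement, $K=3$, $N=4$.}\label{tab_num}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
$\bm m$ & Largest term & $R_{\mathrm c}$ & $R_{\mathrm u}$\\ \hline
$(1/16,1/8,1/4)$ & $L_1$ & $17/8$ & $37/16$\\
$(1/2,1/2,3/4)$ & $L_2$ & $5/9$ & $7/12$\\
$(1/8,1/2,3/4)$ & $L_3$ & $9/8$ & $5/4$\\
$(1/8,3/4,1)$ & $L_4$ & $7/8$ & $1$\\
$(1/6,2/3,2/3)$ & $L_5$ & $7/8$ & $1$
\end{tabular}
\end{table}

The last row is the point $\bm m^*$. There, our scheme is the mixture $\frac18A_1+\frac12B_2+\frac38D$, whose load $7/8$ is optimal. Both repaired versions of the four-term formula give the unattainable value $5/6$.

\section{Conclusion}
For three users and $N\geq4$ files, memory sharing among nine elementary schemes achieves the load $\max\{L_1,\dots,L_5\}$. This proves the theorem of \cite{IZY} as printed, and proves its intended versions at every cache vector where they are true. The $K$-user small-memory result follows from the same family of schemes. The three-user load is optimal outside the small-memory regime. We have not determined whether $L_1$ is optimal inside that regime.

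\end{document}
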